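# Semidefinite Positivity Constraints Saturate at Four Derivatives in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of densities and expectations ought to be positive, and it has been proposed to enforce this through convex constraints on operators. We ask how large such constraints must be. We allow every semidefinite program, with arbitrary features and auxiliary variables, and we measure its size by the total number of entries in its diagonal blocks.

On the unit ball of the Hölder space $C^s([-1,1]^d)$ with $s\le4$, enforcing non-negativity up to a uniform error $\epsilon$ takes size of order $\epsilon^{-d/s}$. For $s>4$ the optimal size lies between $c\,\epsilon^{-(d-17\sqrt d)/4}$ and $C\epsilon^{-d/4}$, with constants depending on $d$ and on the space. Hence the order $\epsilon^{-d/s}$ is attainable in every dimension if and only if $s\le4$. The same two bounds hold for Gaussian kernels, sufficiently smooth Matérn kernels and polynomial kernels of degree at least four, and also for describing their sets of mean embeddings. The lower bound is informative for $d>289$, and the two exponents agree to leading order as $d\to\infty$.

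## 1. Motivation

Smoothness makes functions cheap to represent. A function of $d$ variables with $s$ bounded derivatives is determined up to an error $\epsilon$ by about $\epsilon^{-d/s}$ numbers. In the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel, a power of $\log(1/\epsilon)$ suffices. For probabilistic inference we need more than a representation, however. A Radon-Nikodým derivative has to be non-negative, and an expectation operator has to come from a probability measure. Imposing non-negativity on a grid costs $\epsilon^{-d/2}$ inequalities and makes no use of derivatives beyond the second.

Grünewälder, Gretton, and Shawe-Taylor (2013, Secs. 1 and 2.5) proposed to replace such requirements by convex constraints on operators. For instance, $f$ is almost everywhere non-negative exactly when multiplication by $f$ is a positive operator on $L^2$. They noted that implications of this kind weaken on smaller function spaces, and they left open by how much.

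Positive operators have since become a standard model for non-negative functions (Marteau-Ferey, Bach, and Rudi, 2020). These models do profit from high smoothness when the target is a sum of squares of smooth functions, as it is when its zeros are non-degenerate (Rudi, Marteau-Ferey, and Bach, 2020; Rudi and Ciliberto, 2021). Without such an assumption, the error bound $O(t^{-2})$ for sums of squares of degree $t$ (Laurent and Slot, 2023) leads to matrices of order $\epsilon^{-d/2}$. One might hope that better features or better auxiliary variables would restore the full benefit of smoothness.

Our main result is that operator constraints can exploit four derivatives, and in high dimensions essentially no more. The positive half is a construction from $O(\epsilon^{-d/4})$ small matrices. The number four goes back to Fefferman and Phong (1978), whose argument writes a non-negative function with four bounded derivatives as a sum of squares of functions with two. Bony, Broglia, Colombini, and Pernazza (2006) showed that this regularity cannot be improved in general. That does not limit a semidefinite program, whose features need not even be continuous. The negative half of our result limits all such programs.

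The closest earlier work on the negative side is by Scheiderer (2018), who proved that cones of non-negative polynomials in general have no exact semidefinite description. Lee, Raghavendra, and Steurer (2015) proved size lower bounds for discrete problems by replacing arbitrary positive matrix functions with squares of low degree, and we adopt this strategy. Recent advances include exponential and near-exponential bounds for discrete problems (Kothari and Lin, 2026; OpenAI, 2026; arXiv:2612.35578) and bounds for separable quantum states (Gharibian, Hecht, and Rudolph, 2026). These address growth in the number of variables. We are not aware of a published result that identifies the exponent of $1/\epsilon$.

We give a short overview of the lower bound. A conditional expectation along a random direction turns any positive matrix function into a smooth function of one variable, and in one variable positivity implies a factorisation as a square. We express this step so that it can be composed. After composing it, we obtain squares whose frequencies lie in a bounded number of small clusters. We then exhibit a non-negative quartic that such squares cannot approximate, however large the bound on the number of clusters. This freedom in the number of clusters is what gives the sharp leading exponent.

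The main text needs only linear algebra and basic Fourier analysis. Longer proofs are in the supplement.

## 2. Operator Constraints

Throughout, $X=[-1,1]^d$. We write $C^s$ for the functions on $X$ whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$, with the usual norm. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the dimension and the function space, but never on $\epsilon$ or on the order of a matrix. Schatten norms are written $\|\cdot\|_2$ and $\|\cdot\|_4$.

### 2.1. A General Form

Let $\mathbb S^r_+$ be the cone of positive semidefinite $r\times r$ matrices. We define the *size* of $\mathcal K=\prod_i\mathbb S^{r_i}_+$ to be
$$M=\sum_i r_i^2\ \ge1,$$
and we write $\langle\mathbf A,\mathbf B\rangle=\sum_i\operatorname{tr}\mathbf A_i\mathbf B_i$. An *operator constraint* of size $M$ on a real vector space $\mathcal H$ is a set
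$$\mathcal A=\{f\in\mathcal H:\ (f,\mathbf S)\in\mathcal L\text{ for some }\mathbf S\in\mathcal K\},\tag{1}$$
where $\mathcal L$ is any affine subspace of $\mathcal H\times\operatorname{span}\mathcal K$. We say that the elements of $\mathcal A$ are *accepted*. Linear equations and unconstrained auxiliary variables are free of charge, since they can be absorbed into $\mathcal L$.

Linear inequalities are blocks with $r_i=1$. Positivity of a multiplication operator on an $r$-dimensional subspace is a single block. So is the model $f(x)=\varphi(x)^\top\mathbf S\varphi(x)$ for any feature map $\varphi:X\to\mathbb R^r$.

### 2.2. Positive Functions and Expectations

Let $\mathcal H$ be a normed space of continuous functions on $X$. We denote by $M_+(\mathcal H,\epsilon)$ the least size of an operator constraint such that, for all $\|f\|\le1$,
$$\min f\ge\epsilon\quad\Longrightarrow\quad f\in\mathcal A\quad\Longrightarrow\quad\min f\ge-\epsilon .$$
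This covers both relaxations and restrictions of non-negativity.

If $\mathcal H$ is an RKHS with continuous kernel $k$, let $\mathcal M$ be the set of mean embeddings $\mathbb E_{\mathbb P}k(x,\cdot)$ of probability measures $\mathbb P$ on $X$. We denote by $M_{\mathbb E}(\mathcal H,\epsilon)$ the least size of an operator constraint within Hausdorff distance $\epsilon$ of $\mathcal M$ in the RKHS norm.

### 2.3. The Cost of Positivity

**Theorem 2.1** (Proof in Supp. A.2 and A.3). *Assume that $\mathcal H$ is continuously embedded in $C^4$, and that for some strictly positive function $g$ it contains $gP$ for every polynomial $P$ of degree at most four. Then for $0<\epsilon\le1$,*
$$c\,\epsilon^{-(d-17\sqrt d)/4}\ \le\ M_+(\mathcal H,\epsilon)\ \le\ C\,\epsilon^{-d/4}.$$
*If $\mathcal H$ is an RKHS, the same bounds hold for $M_{\mathbb E}(\mathcal H,\epsilon)$.*

The assumptions hold with $g=1$ for $C^s$ with $s\ge4$, for Matérn kernels of Sobolev order greater than $d/2+4$, and for the kernels $(1+x\cdot x')^t$ with integer $t\ge4$. For Gaussian kernels they hold with a Gaussian $g$.

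**Theorem 2.2** (Proof in Supp. A.2 and A.4). *For $0<s\le4$, every $d$ and $0<\epsilon\le1$,*
$$c\,\epsilon^{-d/s}\le M_+(C^s,\epsilon)\le C\epsilon^{-d/s}.$$
*For $s>4$ and $\sqrt d>17s/(s-4)$, the upper bound fails by a positive power of $1/\epsilon$.*

### 2.4. A Construction

Let $\mathcal C$ be the cone of polynomials on $\mathbb R^d$ of the form
$$\sigma(v)+\alpha(1-|v|^2)+\alpha'(1-|v|^4),$$
where $\alpha,\alpha'\ge0$ and $\sigma$ is a sum of squares of polynomials of degree at most two. Its elements are non-negative on the unit ball. Membership in $\mathcal C$ is an operator constraint whose size depends only on $d$.

**Lemma 2.3** (Proof in Supp. A.1). *There is a constant $C$, depending only on $d$, such that every polynomial $T$ of degree at most three with $T+|v|^4\ge0$ on $\mathbb R^d$ satisfies $T+C\in\mathcal C$.*

Cartis and Zhu (2026) prove a related exact statement, in which the weight of the quartic term depends on the cubic. We need a constant that is uniform in $T$. Our constraint requires the slightly raised Taylor polynomials of $f$, at the points of a grid, to lie in $\mathcal C$.

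### 2.5. A Hard Family of Quartics

Identify $\mathbb R^{10}$ with $\Lambda^2\mathbb R^5$ and put
$$Q(v)=|v|^4-|v\wedge v|^2.$$
Every $v$ equals $\alpha\,e_1\wedge e_2+\alpha'e_3\wedge e_4$ in some orthonormal basis, and then $Q(v)=(\alpha^2-\alpha'^2)^2\ge0$.

Fix $n\ge10$. Let $\Pi$ be the $10\times n$ matrix whose $j$th column is $\big(\binom{j-1}{0},\dots,\binom{j-1}{9}\big)^\top$. Any ten columns are linearly independent, since a non-zero polynomial of degree at most nine has at most nine roots. The first ten columns form a triangular matrix with unit diagonal.

Let $\kappa=n^{-11}/2$. For $x=(x_1,\dots,x_n)$ with $x_j\in[-1,1]^n$, and $y=(y_1,\dots,y_n)$ with $y_j\in[\kappa,2\kappa]^n$, define
$$u_j=y_j\cdot x_j,\qquad p(x,y)=Q(\Pi u),\qquad \ell=n^2-14n-10.$$
The choice of $\kappa$ ensures $|\Pi u|_\infty\le1$. The lower bound in Theorem 2.1 follows by conic duality from the next result.

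**Theorem 2.4** (Proof in Sec. 4.3). *Let $\mathcal K$ have size $M$, and let $\mathbf A(x),\mathbf B(y)\in\mathcal K$ be arbitrary maps with*
$$|p(x,y)-\langle\mathbf A(x),\mathbf B(y)\rangle|\le\epsilon\le1$$
*for all $x,y$. Then $M\ge c\,\epsilon^{-\ell/4}$, where $c$ depends only on $n$.*

## 3. Positive Operators: Basic Transformations

From now on $x$ and $y$ are independent and uniform on their cubes. For a matrix function we write $\|\mathbf A\|_{L^2}^2=\mathbb E\|\mathbf A\|_2^2$. We call a factorisation $Z(x,y)=\langle\mathbf A(x),\mathbf B(y)\rangle$ *simple* if both maps are Borel, take finitely many values and have positive definite blocks.

### 3.1. Rescaling

Replacing $\mathbf A_i$ by $\mathbf T_i^\top\mathbf A_i\mathbf T_i$ and $\mathbf B_i$ by $\mathbf T_i^{-1}\mathbf B_i\mathbf T_i^{-\top}$ leaves $Z$ unchanged. Briët, Dadush, and Pokutta (2015) used this freedom to bound operator norms. We need a Hilbert-Schmidt version.

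**Lemma 3.1** (Proof in Supp. B.1). *A simple factorisation of size $M$ can be rescaled so that*
$$\sum_i\|\mathbf A_i\|_{L^2}\|\mathbf B_i\|_{L^2}\le\sqrt M\,\|Z\|_{L^2}.$$

### 3.2. Conditional Expectation

Fix $0<\gamma<1$ and an integer $q\ge1/\gamma$. Put
$$h=2\pi/q,\qquad N=\lfloor\gamma q\rfloor,\qquad\beta=q^{1-n/2}.$$
We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$, and congruences are modulo $q$. A frequency $\xi\in\mathbb Z_q$ is *low* if $\xi\le N$ and *high* otherwise. Let $\lambda_\xi=1$ for low $\xi$ and $\lambda_\xi=\sqrt\beta$ for high $\xi$. The column vector
$$w(a)=\big(\lambda_\xi e^{\mathrm ih\xi a}\big)_{\xi\in\mathbb Z_q}$$
is the feature map of a kernel on $\mathbb Z_q$ that heavily penalises high frequencies.

The next theorem represents an arbitrary positive matrix function, after conditioning, by a positive operator on this feature space. Constants $C_\gamma$ depend only on $n$ and $\gamma$.

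**Theorem 3.2** (Proof in Supp. B.2). *Let $\mathbf\Gamma$ be a square integrable Borel function on $[-1,1]^n$ with positive semidefinite Hermitian values. For almost every $y_1$ there is a matrix $\mathbf\Gamma'(y_1)\succeq0$ such that, for all $a\in\mathbb Z_q$,*
$$q\,\mathbb E_{x_1}\big[\mathbf\Gamma(x_1)\,1\{\lfloor u_1/h\rfloor\equiv a\}\big]=(w(a)\otimes\mathbf I)^*\,\mathbf\Gamma'(y_1)\,(w(a)\otimes\mathbf I),$$
*and $\|\mathbf\Gamma'\|_{L^2}\le C_\gamma q\|\mathbf\Gamma\|_{L^2}$. The choice can be made Borel in $y_1$ and in any further parameters on which $\mathbf\Gamma$ depends in a Borel way.*

The output is again a positive matrix, and the constant does not depend on its order. The transformation can therefore be applied to its own output.

## 4. Composite Transformations

### 4.1. Conditioning on a Sum

We call a finite sum $\phi(v)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot v}$ on $\mathbb R^{10}$ *$(J,\eta)$-sparse* if its frequencies lie in a union of $J$ balls of radius $\eta$. The centres of the balls are arbitrary. A *$(J,\eta)$-sum of squares* is a finite sum of terms $|\phi|^2$ with $(J,\eta)$-sparse $\phi$. Different terms may use different balls.

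Write $a(x,y)=(\lfloor u_j/h\rfloor)_{j\le n}$, and for $b\in\mathbb Z^{10}$ let
$$Z_y(b)=q^{10}\,\mathbb E_x\big[Z(x,y)\,1\{\Pi a(x,y)\equiv b\}\big].$$

**Theorem 4.1** (Proof in Supp. C.1). *There are $J$ and $C_1\ge1$, depending only on $n$, with the following property. For every simple factorisation $Z$ of size $M$, there are a $y$ and a $(J,C_1\gamma)$-sum of squares $\sigma$ such that, for all $b\in\mathbb Z^{10}$,*
$$\Big|\sqrt{\sigma(b)}-\sqrt{Z_y(b)}\Big|^2\le C_\gamma\,q^{-4-\ell/2}\sqrt M\,\|Z\|_{L^2}.$$

### 4.2. An Obstruction to Sparse Squares

The zero set of $Q$ lies on no quadric, and it contains enough lines to separate any finite set of frequencies. These two facts lead to the following result. We write $\langle b\rangle=1+|b|$.

**Theorem 4.2** (Proof in Supp. C.2). *For all $J$ and $C_0\ge1$ there is an $\eta\in(0,1)$ such that no $(J,\eta)$-sum of squares $F$ satisfies both*
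$$F(b)\le C_0\langle b\rangle^4\qquad(b\in\mathbb Z^{10})\tag{2}$$
*and*
$$C_0^{-1}Q(b)-C_0\langle b\rangle^3\le F(b)\le C_0Q(b)+C_0\langle b\rangle^3\qquad(b\in\mathbb Z^{10},\ |b|\le1/\eta).\tag{3}$$

### 4.3. The Lower Bound

*Proof of Theorem 2.4.* Replace $x$ and $y$ in $\mathbf A,\mathbf B$ by the nearest points of fine finite nets, and add a small multiple of the identity to every block. This gives a simple factorisation with $|Z-p|\le2\epsilon$, so $\|Z\|_{L^2}\le C$. Put $q=\lfloor\epsilon^{-1/4}\rfloor$. Since $M\ge1$, we may assume that $q$ exceeds any given constant depending on $n$.

**(a)** Let $\rho(b)=q^{10}\,\mathbb P_x[\Pi a(x,y)=b]$. We claim that, uniformly in $y$, we have $\rho\le C$ everywhere and $\rho(b)\ge c$ for $|b|\le cq$.

By conditioning on all but one coordinate of $x_j$, we see that the density of $u_j$ is at most $C$ everywhere and at least $c$ on $[-\kappa/2,\kappa/2]$. So the independent integers $a_j(x,y)$ have point probabilities at most $C/q$, and at least $c/q$ on an interval $[-c'q,c'q]$. Given $a_{11},\dots,a_n$, the equation $\Pi a=b$ has exactly one integer solution $a_1,\dots,a_{10}$. This gives the upper bound. If $b$ and $a_{11},\dots,a_n$ are bounded by a sufficiently small multiple of $q$, that solution lies in $[-c'q,c'q]^{10}$. This gives the lower bound.

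**(b)** We have $|\Pi u-h\Pi a|\le Ch$, so $|\Pi a|_\infty<q/2$. For $|b|_\infty\le q/2$, the congruence $\Pi a\equiv b$ is therefore an equality. As $Q$ is a quartic form and $2\epsilon\le h^4$, such $b$ satisfy
$$\big|h^{-4}Z_y(b)-\rho(b)Q(b)\big|\le C\langle b\rangle^3.$$
By periodicity, $h^{-4}Z_y(b)\le C\langle b\rangle^4$ for all $b$.

It follows that there is a $C_0$, depending only on $n$, with the following property. Whenever $|\sqrt\sigma-\sqrt{Z_y}|^2\le q^{-4}$ on $\mathbb Z^{10}$, the function $F=h^{-4}\sigma$ satisfies (2), and satisfies the inequalities in (3) for $|b|\le cq$.

**(c)** Take $J$ and $C_1$ from Theorem 4.1, take $\eta$ from Theorem 4.2, and set $\gamma=\eta/C_1$. All of these depend only on $n$, and we may assume $cq\ge1/\eta$. By (b) and Theorem 4.2, the error bound in Theorem 4.1 must exceed $q^{-4}$. Hence $M\ge c\,q^\ell$. □

### 4.4. A Short Note on the Measure of Size

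Our size is, up to a factor of two, the number of scalar variables in the cone. Another common measure is the total order $R=\sum_ir_i$. Since $R\le M\le R^2$, Theorem 2.1 places the exponent for $R$ between $(d-17\sqrt d)/8$ and $d/4$, and we do not determine its leading term.

Theorem 4.2 is proved by compactness, so the constant in our lower bound is not explicit. The results describe the limit $\epsilon\to0$ in each fixed dimension.

## 5. Conclusion

Operator constraints enforce positivity at no extra cost in the exponent for functions with up to four derivatives. For smoother classes, including the Gaussian RKHS, the optimal exponent is $d/4-O(\sqrt d)$. It is attained to leading order by small matrices placed on a grid. In high dimensions, substantially better worst-case uniform guarantees therefore require assumptions beyond smoothness, such as non-degenerate zeros. The exact exponent in a given dimension, and the leading exponent for the total matrix order, remain open.

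# SUPPLEMENTARY

## A. Section 2: Operator Constraints – Proofs

### A.1. Proof of Lemma 2.3

**(a)** For $\alpha\ge0$ let $R_\alpha=T+|v|^4+\alpha(|v|^2-1)$ and $\psi(\alpha)=\min R_\alpha$. The function $\psi$ is continuous, $\psi(0)\ge0$, and $\psi(\alpha)\le T(0)-\alpha$. So it has a maximiser $\alpha$, and $\psi(\alpha)\ge0$.

If $\alpha'>\alpha$ and $v'$ minimises $R_{\alpha'}$, then
$$\psi(\alpha)\ge\psi(\alpha')\ge\psi(\alpha)+(\alpha'-\alpha)(|v'|^2-1),$$
so $|v'|\le1$. Letting $\alpha'\downarrow\alpha$, we obtain a global minimiser $v_0$ of $R_\alpha$ with $|v_0|\le1$.

**(b)** With $t=v-v_0$ we have
$$0\le R_\alpha(v)-\psi(\alpha)=H(t)+K(t)+|t|^4,$$
where $H$ is a quadratic form and $K$ a cubic form. Restricting to lines through $t=0$ gives $H\ge0$ and $|K(t)|\le2H(t)^{1/2}|t|^2$.

Choose orthonormal coordinates with $H=\sum_j\nu_j^2t_j^2$ and $\nu_1\ge\dots\ge\nu_d\ge0$. Grouping monomials by their smallest index, write $K=\sum_jt_jK_j(t_j,\dots,t_d)$. On the subspace $t_1=\dots=t_{j-1}=0$ we have $|K(t)|\le2\nu_j|t|^3$, so the coefficients of $K_j$ are bounded by $C\nu_j$. Thus $K_j=2\nu_jP_j$ for quadratic forms $P_j$ with coefficients bounded by $C$. Completing squares gives
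$$T=\psi(\alpha)+\sum_j(\nu_jt_j+P_j)^2+\alpha(1-|v|^2)+E,\qquad E=|t|^4-|v|^4-\sum_jP_j^2 .$$

**(c)** As a polynomial in $v$, $E$ has degree at most four and coefficients bounded by $C$. The polynomial $1+|v|^2+|v|^4$ has a positive definite diagonal Gram matrix in the monomials of degree at most two. Hence $E+C(1+|v|^2+|v|^4)$ is a sum of squares for a suitable $C$. Adding $C(1-|v|^2)+C(1-|v|^4)$ shows that $E+3C\in\mathcal C$, and so $T+3C\in\mathcal C$. □

### A.2. The Upper Bounds

Let $s\le4$, and let $\mathcal H$ be continuously embedded in $C^s$. For $\|f\|\le1$, the function $\tilde f(z)=f(\cos z_1,\dots,\cos z_d)$ has bounded Hölder norm of order $s$ on all of $\mathbb R^d$.

Take a $\delta$-net of $[0,\pi]^d$ with at most $C\delta^{-d}$ points. For a net point $z$, let $T_zf$ be the Taylor polynomial at $0$, of degree $\lceil s\rceil-1\le3$, of $v\mapsto\tilde f(z+\delta v)$. It depends linearly and continuously on $f$, and
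$$|\tilde f(z+\delta v)-T_zf(v)|\le C\delta^s(1+|v|^4)\qquad(v\in\mathbb R^d).\tag{4}$$
Applying Lemma 2.3 to $1+(T_zf-\min f)/(C\delta^s)$ gives
$$T_zf-\min f+C'\delta^s\in\mathcal C.\tag{5}$$

**(a) Positive functions.** Accept $f$ if $T_zf+C'\delta^s\in\mathcal C$ for all net points $z$. This constraint has size at most $C\delta^{-d}$. By (5), it accepts every non-negative $f$ in the unit ball. By (4), every accepted $f$ in the unit ball satisfies $f\ge-C\delta^s$. The choice $\delta=c\,\epsilon^{1/s}$ gives the upper bounds for $M_+$ in Theorems 2.1 and 2.2.

**(b) Expectations.** Let $\mathcal H$ be an RKHS and $s=4$. Accept $m\in\mathcal H$ if there are linear functionals $\Lambda_z$ on the polynomials of degree at most four, non-negative on $\mathcal C$, such that
$$\sum_z\Lambda_z(1)=1,\qquad\langle m,f\rangle=\sum_z\Lambda_z(T_zf)\quad\text{for all }f\in\mathcal H.$$
Non-negativity on $\mathcal C$ amounts to one positive semidefinite moment matrix and two inequalities. So the size is at most $C\delta^{-d}$.

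For accepted $m$, convex separation and (5) give
$$\operatorname{dist}(m,\mathcal M)=\sup_{\|f\|\le1}\big(\min f-\langle m,f\rangle\big)\le C'\delta^4.$$
Conversely, write $x=\cos(z(x)+\delta v(x))$ coordinatewise, with Borel maps $z(x)$ into the net and $v(x)$ into the unit ball. Given $\mathbb P$, put $\Lambda_z(P)=\mathbb E_{\mathbb P}[P(v(x))1\{z(x)=z\}]$. By (4), the resulting accepted element is within $C\delta^4$ of the mean embedding of $\mathbb P$. Take $\delta=c\,\epsilon^{1/4}$. □

### A.3. The Lower Bounds in Theorem 2.1

We use the factorisation argument of Gouveia, Parrilo, and Thomas (2013), which we include for completeness.

**Lemma A.1.** *Let $\mathcal A$ be a non-empty operator constraint of size $M$. There is a product $\mathcal K'$ of semidefinite cones, of size at most $M+1$, such that*
$$\Lambda(f)=\langle\mathbf A(\Lambda),\mathbf B(f)\rangle,\qquad\mathbf A(\Lambda),\mathbf B(f)\in\mathcal K',$$
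*for all $f\in\mathcal A$ and all affine functions $\Lambda$ that are non-negative on $\mathcal A$.*

*Proof.* Replace $\mathcal K$ by its smallest face containing all feasible $\mathbf S$, and restrict $\mathcal L$ accordingly. This face is again a product of semidefinite cones, and some feasible $\mathbf S$ lies in its relative interior.

The non-empty fibres $\{f:(f,\mathbf S)\in\mathcal L\}$ are parallel affine spaces. Since $\Lambda$ is bounded below on one of them, it is constant on each. It is therefore an affine function of $\mathbf S$ on the projection of $\mathcal L$. By conic duality under Slater's condition, it equals $\langle\mathbf A,\mathbf S\rangle+\alpha$ there, with $\mathbf A\in\mathcal K$ and $\alpha\ge0$. Choose a feasible $\mathbf S$ for each $f$, and use one extra scalar block for $\alpha$. □

We may assume that $d>289$ and that $\epsilon$ is small. Put $n=\lfloor\sqrt d\rfloor$, and regard $p(\cdot,y)$ as a polynomial in the first $n^2$ coordinates of $X$. We evaluate functions only at points whose remaining coordinates vanish. Since $n^2\ge d-2n$, we have $\ell\ge d-16n-10\ge d-17\sqrt d$.

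**(a) Positive functions.** Take a constraint of size $M$ as in Section 2.2. Intersect it with the set of functions $gP$, where $P$ has degree at most four and coefficients in a small fixed interval around zero. We choose the interval so that this set lies in the unit ball. The intersection is a constraint of size at most $M+C$.

On it, each map $f\mapsto f(x)+\epsilon$ is non-negative. For a small fixed $c$, it contains all the functions $g\cdot(c\,p(\cdot,y)+\epsilon/\min g)$. Apply Lemma A.1 and divide by $c\,g(x)$. This gives a factorisation within $C\epsilon$ of $p$, so Theorem 2.4 yields $M+C\ge c\,\epsilon^{-\ell/4}$.

**(b) Expectations.** Choose $c$ so that all $f_y=c\,g\,p(\cdot,y)$ lie in the unit ball. If $\mathcal A$ is within Hausdorff distance $\epsilon$ of $\mathcal M$, then $m\mapsto\langle m,f_y\rangle+\epsilon$ is non-negative on $\mathcal A$. For each $x$, choose $m_x\in\mathcal A$ within $2\epsilon$ of $k(x,\cdot)$. Lemma A.1 factorises $\langle m_x,f_y\rangle+\epsilon$, which is within $3\epsilon$ of $f_y(x)$. We conclude as in (a). □

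### A.4. The Lower Bounds in Theorem 2.2

Let $\epsilon$ be small. By scaling a smooth bump function, we find at least $c\,\epsilon^{-d/s}$ non-negative functions $\psi_j$ with disjoint supports and maximum $3\epsilon$, such that $\epsilon+\sum_jt_j\psi_j$ lies in the unit ball whenever all $|t_j|\le1$.

The functions $\epsilon$ and $\epsilon+\psi_j$ are accepted, with witnesses $\mathbf S_0$ and $\mathbf S_j$ in (1). If there were more than $M$ bumps, we could find a relation $\sum_jt_j(\mathbf S_j-\mathbf S_0)=0$ with $\max_j|t_j|=1$ and $\min_jt_j=-1$. Then $\mathbf S_0$ would also be a witness for $\epsilon+\sum_jt_j\psi_j$. This function has minimum $-2\epsilon$, a contradiction.

The statement for $s>4$ follows from Theorem 2.1, because $(d-17\sqrt d)/4>d/s$ under the stated condition on $d$. □

## B. Section 3: Basic Transformations – Proofs

### B.1. Proof of Lemma 3.1

Consider one block of order $r$ and drop its index. Since the factors are uniformly positive definite, the function
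$$\mathbf T\mapsto\mathbb E\|\mathbf T^\top\mathbf A\mathbf T\|_2^2+\mathbb E\|\mathbf T^{-1}\mathbf B\mathbf T^{-\top}\|_2^2$$
attains its minimum over invertible matrices. Rescale so that the minimum is at the identity. Differentiating along $e^{t\mathbf H}$ for symmetric $\mathbf H$ gives $\mathbb E\mathbf A^2=\mathbb E\mathbf B^2=:\mathbf\Sigma$.

We have $\operatorname{tr}\mathbf A^2\mathbf B^2\le\|\mathbf A\|_{op}\|\mathbf B\|_{op}\operatorname{tr}\mathbf A\mathbf B$. By independence and Cauchy-Schwarz,
$$\frac{(\operatorname{tr}\mathbf\Sigma)^2}{r}\le\operatorname{tr}\mathbf\Sigma^2=\mathbb E\operatorname{tr}\mathbf A^2\mathbf B^2\le\operatorname{tr}\mathbf\Sigma\ \|\operatorname{tr}\mathbf A\mathbf B\|_{L^2}.$$
Since $\operatorname{tr}\mathbf\Sigma=\|\mathbf A\|_{L^2}\|\mathbf B\|_{L^2}$, each block satisfies $\|\mathbf A_i\|_{L^2}\|\mathbf B_i\|_{L^2}\le r_i\|Z_i\|_{L^2}$, where $Z_i=\operatorname{tr}\mathbf A_i\mathbf B_i\ge0$. Sum over $i$, apply Cauchy-Schwarz, and use $\sum_iZ_i^2\le Z^2$. □

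### B.2. Proof of Theorem 3.2

We use two known facts.

The first is the matrix Fejér-Riesz theorem (Rosenblum, 1968). A matrix trigonometric polynomial $\mathbf P$ of degree at most $N$ with $\mathbf P(t)\succeq0$ for all real $t$ equals $\mathbf\Psi(t)^*\mathbf\Psi(t)$, where $\mathbf\Psi(t)=\sum_{l=0}^N\mathbf\Psi_le^{\mathrm ilt}$ has square coefficients.

The second is a case of the square root inequality (Bhatia, 1997, Sec. X.1):
$$\|\mathbf X-\mathbf Y\|_4^2\le\|\mathbf X^2-\mathbf Y^2\|_2\qquad(\mathbf X,\mathbf Y\succeq0).\tag{6}$$
To verify it, let $e$ be a unit eigenvector of $\mathbf X-\mathbf Y$ with eigenvalue $\nu$. Then $|e^*(\mathbf X^2-\mathbf Y^2)e|=|\nu|\,e^*(\mathbf X+\mathbf Y)e\ge\nu^2$. Square this and sum over an eigenbasis.

**(a) Smoothing.** For real $t$ put
$$\mathbf G(t)=q\,\mathbb E_{x_1}\big[\mathbf\Gamma(x_1)1\{u_1\in[t,t+h)+2\pi\mathbb Z\}\big].$$
This function is continuous, $2\pi$-periodic and positive semidefinite. The matrices we want to represent are $\mathbf G(ha)$.

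Let $\hat{\mathbf\Gamma}(\omega)=\mathbb E_{x_1}\mathbf\Gamma(x_1)e^{-\mathrm i\omega\cdot x_1}$. The $l$th Fourier coefficient $\mathbf G_l$ of $\mathbf G$ equals $\hat{\mathbf\Gamma}(ly_1)$ times a scalar of modulus at most one. Plancherel's theorem gives $\int\|\hat{\mathbf\Gamma}\|_2^2=\pi^n\|\mathbf\Gamma\|_{L^2}^2$. By a change of variables, for $l\ne0$,
$$\mathbb E_{y_1}\|\mathbf G_l\|_2^2\le\Big(\frac{\pi}{\kappa|l|}\Big)^n\|\mathbf\Gamma\|_{L^2}^2.$$
Put $\tau_0=\sum_l\|\mathbf G_l\|_2$ and $\tau=\sum_{|l|>N}\|\mathbf G_l\|_2$. Minkowski's inequality and $N\ge\gamma q/2$ give
$$\|\tau_0\|_{L^2}\le C\|\mathbf\Gamma\|_{L^2},\qquad\|\tau\|_{L^2}\le C_\gamma\beta\|\mathbf\Gamma\|_{L^2}.\tag{7}$$
In particular, the Fourier series of $\mathbf G$ converges absolutely for almost every $y_1$.

**(b) A square root.** Write $|\mathbf X|=(\mathbf X^*\mathbf X)^{1/2}$. The singular value decomposition shows that $\mathbf X+\mathbf X^*\preceq|\mathbf X|+|\mathbf X^*|$. Since $\mathbf G_{-l}=\mathbf G_l^*$, the polynomial
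$$\mathbf P(t)=\sum_{|l|\le N}\mathbf G_le^{\mathrm ilt}+\sum_{|l|>N}|\mathbf G_l|$$
satisfies $\mathbf P(t)\succeq\mathbf G(t)\succeq0$ and $\|\mathbf P(t)-\mathbf G(t)\|_2\le2\tau$.

Let $\mathbf\Psi$ be its Fejér-Riesz factor. For $a\in\mathbb Z_q$, choose a unitary $\mathbf U_a$ with $\mathbf\Psi(ha)=\mathbf U_a\mathbf P(ha)^{1/2}$, and set $\mathbf\Phi(a)=\mathbf U_a\mathbf G(ha)^{1/2}$. Then, by (6),
$$\mathbf\Phi(a)^*\mathbf\Phi(a)=\mathbf G(ha),\qquad\|\mathbf\Phi(a)\|_4^2\le\tau_0,\qquad\|\mathbf\Phi(a)-\mathbf\Psi(ha)\|_4^2\le2\tau.$$

**(c) The new operator.** Expand $\mathbf\Phi(a)=\sum_{\xi\in\mathbb Z_q}\mathbf\Phi_\xi e^{\mathrm ih\xi a}$. Then $\|\mathbf\Phi_\xi\|_4^2\le\tau_0$ for all $\xi$. For high $\xi$ we also have $\|\mathbf\Phi_\xi\|_4^2\le2\tau$, because $\mathbf\Psi$ has only low frequencies.

Define the block matrix $\mathbf\Gamma'_{\xi\xi'}=\mathbf\Phi_\xi^*\mathbf\Phi_{\xi'}/(\lambda_\xi\lambda_{\xi'})$. It is positive semidefinite and satisfies the required identity. Hölder's inequality for Schatten norms gives
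$$\|\mathbf\Gamma'\|_2\le\sum_\xi\lambda_\xi^{-2}\|\mathbf\Phi_\xi\|_4^2\le q(\tau_0+2\tau/\beta),$$
and the norm bound follows from (7).

Finally, the matrices $\mathbf G(ha)$ and the coefficients of $\mathbf P$ are Borel in all parameters. Given these finitely many matrices, $\mathbf\Psi$ and the $\mathbf U_a$ are specified by semialgebraic conditions. A semialgebraic choice exists, and it is Borel. □

## C. Section 4: Composite Transformations – Proofs

### C.1. Proof of Theorem 4.1

**(a) Composition.** Rescale as in Lemma 3.1. For each block $i$, apply Theorem 3.2 to $\mathbf A_i$ in the variable $x_1$, treating the other variables as parameters. Apply it to the result in $x_2$, and continue up to $x_n$. By Fubini's theorem we obtain $\mathbf\Gamma_i(y)\succeq0$ with $\|\mathbf\Gamma_i\|_{L^2}\le C_\gamma q^n\|\mathbf A_i\|_{L^2}$ such that, for almost every $y$ and all $a\in\mathbb Z_q^n$,
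$$q^n\,\mathbb E_x\big[\mathbf A_i(x)1\{a(x,y)\equiv a\}\big]=\mathbf W(a)^*\mathbf\Gamma_i(y)\mathbf W(a).$$
Here $\mathbf W(a)=w(a_n)\otimes\dots\otimes w(a_1)\otimes\mathbf I$.

Let $\phi_y(a)$ be the vector of all entries of the matrices $\mathbf\Gamma_i(y)^{1/2}\mathbf W(a)\mathbf B_i(y)^{1/2}$, over all blocks $i$. Then
$$|\phi_y(a)|^2=q^n\,\mathbb E_x\big[Z(x,y)1\{a(x,y)\equiv a\}\big].\tag{8}$$
If $\xi\in\mathbb Z_q^n$ has $j$ high coordinates, the corresponding Fourier coefficient satisfies
$$|\hat\phi_y(\xi)|^2=\beta^j\sum_i\operatorname{tr}\big((\mathbf\Gamma_i)_{\xi\xi}\mathbf B_i\big).$$

**(b) Truncation.** Write $\phi_y=\phi'+\phi''$, where $\phi'$ contains the frequencies with at least ten low coordinates. Every frequency of $\phi''$ has at least $n-9$ high coordinates. We also have $\sum_\xi\|(\mathbf\Gamma_i)_{\xi\xi}\|_2\le q^{n/2}\|\mathbf\Gamma_i\|_2$. Parseval's identity, Cauchy-Schwarz and Lemma 3.1 now give
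$$\mathbb E_y\,q^{-n}\sum_a|\phi''(a)|^2\le\beta^{n-9}q^{n/2}\sum_i\|\mathbf\Gamma_i\|_{L^2}\|\mathbf B_i\|_{L^2}\le C_\gamma\beta^{n-9}q^{3n/2}\sqrt M\,\|Z\|_{L^2}.$$
Here $\beta^{n-9}q^{3n/2}=q^{-14-\ell/2}$. Fix a $y$ for which (8) holds and this bound holds without the expectation.

The map $\Pi:\mathbb Z_q^n\to\mathbb Z_q^{10}$ is onto. Let $\sigma(b)$ be the average of $|\phi'|^2$ over the fibre $\{a:\Pi a\equiv b\}$. By (8), the average of $|\phi_y|^2$ over this fibre is $Z_y(b)$. The average of $|\phi''|^2$ over it is at most $q^{10}$ times its average over $\mathbb Z_q^n$. The triangle inequality in $L^2$ of the fibre gives the stated error bound.

**(c) Sparsity.** Let $\xi$ run through representatives of the cosets of $\Pi^\top\mathbb Z_q^{10}$ in $\mathbb Z_q^n$. Characters from different cosets are orthogonal on every fibre, so
$$\sigma(b)=\sum_\xi\Big|\sum_{t\in\mathbb Z_q^{10}}\hat\phi'(\xi+\Pi^\top t)\,e^{\mathrm iht\cdot b}\Big|^2.$$

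Fix $\xi$. If the coefficient at $t$ is non-zero, there is a set $S$ of ten indices such that, as integer vectors,
$$\xi_S+\Pi_S^\top t=\nu+ql,\qquad\nu\in\{0,\dots,N\}^{10}.$$
Here $\Pi_S$ consists of the columns indexed by $S$. The vector $l\in\mathbb Z^{10}$ is bounded in terms of $n$, because the entries of $\xi$ and $t$ lie in $[0,q)$.

Since $\Pi_S$ is invertible over $\mathbb R$, the frequency $ht$ lies within $ChN\le C_1\gamma$ of $h\Pi_S^{-\top}(ql-\xi_S)$. The number of pairs $(S,l)$ is bounded by some $J$ depending only on $n$. Taking the coordinates of the vector-valued sums separately, we conclude that $\sigma$ is a $(J,C_1\gamma)$-sum of squares. □

### C.2. Proof of Theorem 4.2

Write $e_{ij}=e_i\wedge e_j$. Let $z=e_{12}+e_{34}$, where $e_1,\dots,e_5$ are the columns of a Haar distributed matrix in $SO(5)$. Let $\mu$ be the law of $tz$, with $t$ independent and uniform on $[0,1]$. Then $Q$ vanishes on the support of $\mu$, which lies in the ball of radius two.

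**Lemma C.1.** *(i) If a finite sum $\sum_\omega e^{\mathrm i\omega\cdot v}P_\omega(v)$, with distinct real frequencies $\omega$ and $\deg P_\omega\le2$, vanishes $\mu$-almost everywhere, then every $P_\omega$ is zero.*

*(ii) For every continuous $\psi$, we have $\int\psi(v)e^{\mathrm i\omega\cdot v}d\mu\to0$ as $|\omega|\to\infty$.*

*Proof.* **(a)** Let $P$ be a quadratic form that vanishes at all possible values of $z$. Every orthonormal four-frame extends to an element of $SO(5)$, so $P(e_{12}\pm e_{34})=0$ in every orthonormal basis. Hence the cross term between $e_{12}$ and $e_{34}$ vanishes, and $P(e_{12})=-P(e_{34})$.

Apply the last identity along the cycle of disjoint pairs
$$12,\ 34,\ 51,\ 23,\ 45,\ 12.$$
The sign changes five times, so $P(e_{12})=0$. Thus $P$ vanishes on every $\alpha e_{12}+\alpha'e_{34}$, which means $P=0$.

By squaring, no non-zero linear form vanishes at all $z$ either. Separating homogeneous parts, we see that a polynomial of degree at most two that vanishes on all the lines $\mathbb Rz$ is zero.

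**(b)** For $\omega\ne0$, the function $\omega\cdot z$ is real analytic on the connected group $SO(5)$, and by (a) it is not identically zero. So it is non-zero almost surely.

In (i), the sum vanishes at $tz$ for all $z$ and all $t\in[0,1]$, by continuity. For almost every $z$, the numbers $\omega\cdot z$ are distinct. Linear independence of the functions $t^je^{\mathrm i\nu t}$ then gives $P_\omega(tz)=0$ for all $t$. By continuity this holds for every $z$, and (a) proves (i).

**(c)** Integrating over $t$ gives $|\int e^{\mathrm i\omega\cdot v}d\mu|\le\mathbb E\min(1,2/|\omega\cdot z|)$. Any sequence of frequencies tending to infinity has a subsequence whose directions converge. Along it, $|\omega\cdot z|\to\infty$ almost surely, by (b). Dominated convergence proves (ii) for $\psi=1$, and hence for finite exponential sums. These are uniformly dense in the continuous functions on the compact support of $\mu$. □

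Fix a unit vector $v_0$ of the form $e_{12}$, so that $Q(v_0)=1$. Let
$$\|\phi\|_*^2=\int_{\mathbb R^{10}}|\phi(v)|^2\langle v\rangle^{-15}dv.$$
A polynomial has finite norm $\|\cdot\|_*$ exactly when its degree is at most two. Translation by $t$ increases this norm by a factor of at most $\langle t\rangle^{15/2}$, so convolution with a Schwartz function is a bounded operator.

**Lemma C.2.** *For all $J$ and $\tau>0$ there is an $\eta_0>0$ such that every $(J,\eta_0)$-sparse $\phi$ satisfies*
$$|\phi(v_0)|^2\le\eta_0^{-1}\int|\phi|^2d\mu+\tau\|\phi\|_*^2.$$

*Proof.* Otherwise there are $(J,1/\nu)$-sparse sums $\phi_\nu$, $\nu\in\mathbb N$, with $|\phi_\nu(v_0)|=1$, $\|\phi_\nu\|_*^2\le1/\tau$ and $\int|\phi_\nu|^2d\mu\to0$.

**(a)** Pass to a subsequence along which the difference of any two of the $J$ centres either converges or tends to infinity. This divides the centres into classes with convergent differences. Choose one centre $\Omega_{j,\nu}$ from each class $j$. For large $\nu$,
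$$\phi_\nu(v)=\sum_je^{\mathrm i\Omega_{j,\nu}\cdot v}\phi_{j,\nu}(v),$$
where the frequencies of $\phi_{j,\nu}$ lie in shrinking neighbourhoods of a fixed finite set.

Take a Schwartz function whose Fourier transform has compact support and equals one near all these finite sets. For large $\nu$, convolving $e^{-\mathrm i\Omega_{j,\nu}\cdot v}\phi_\nu$ with it gives $\phi_{j,\nu}$. So the $\phi_{j,\nu}$ are bounded in $\|\cdot\|_*$. By Cauchy-Schwarz, they and their gradients are also uniformly bounded on compact sets. Along a further subsequence, $\phi_{j,\nu}$ converges to some $\psi_j$, both locally uniformly and weakly for $\|\cdot\|_*$.

**(b)** The convergence also holds in the sense of tempered distributions, so the Fourier transform of $\psi_j$ has finite support. Hence $\psi_j=\sum_\omega e^{\mathrm i\omega\cdot v}P_\omega$ with polynomials $P_\omega$. Each term can be isolated by convolution with a Schwartz function. It therefore has finite norm $\|\cdot\|_*$, and $\deg P_\omega\le2$.

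**(c)** By local uniform convergence and Lemma C.1(ii), the cross terms between different classes vanish in the limit. This gives
$$0=\lim_\nu\int|\phi_\nu|^2d\mu=\sum_j\int|\psi_j|^2d\mu.$$
By Lemma C.1(i), every $\psi_j$ is zero. Then $|\phi_\nu(v_0)|\le\sum_j|\phi_{j,\nu}(v_0)|\to0$, a contradiction. □

*Proof of Theorem 4.2.* Suppose that $F$ is a $(J,\eta)$-sum of squares satisfying (2) and (3), with $\eta$ small. Constants $C$ in this proof depend only on $C_0$.

**(a)** We first pass from the lattice to $\mathbb R^{10}$. Fix a real Schwartz function $\chi$ with $\int\chi^2=1$ whose Fourier transform $\hat\chi$ is supported in the unit ball. Poisson summation gives $\sum_b\chi(v-b)^2=1$. Put $L=\eta^{-1/2}$ and
$$\tilde F(v)=L^{-4}\sum_{b\in\mathbb Z^{10}}F(b)\,\chi(Lv-b)^2.$$
By (2), $\tilde F(v)\le C\langle v\rangle^4$ everywhere.

For $|v|\le2$, both $|Q(b)-Q(Lv)|$ and $\langle b\rangle^3$ are at most $CL^3\langle Lv-b\rangle^4$. The terms with $|b|>L^2=1/\eta$ contribute at most $C/L$, by the rapid decay of $\chi$. So (3) gives
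$$C_0^{-1}Q(v)-C/L\le\tilde F(v)\le C_0Q(v)+C/L\qquad(|v|\le2).\tag{9}$$

**(b)** We check that $\tilde F$ is again built from sparse squares. Let $|\phi|^2$ be a term of $F$, with $\phi=\sum_\omega c_\omega e^{\mathrm i\omega\cdot v}$. Parseval's identity gives
$$\sum_b|\phi(b)|^2\chi(v-b)^2=(2\pi)^{-10}\int_{[0,2\pi]^{10}}|\phi_\theta(v)|^2d\theta,$$
where, by Poisson summation,
$$\phi_\theta(v)=\sum_b\phi(b)\chi(v-b)e^{\mathrm i\theta\cdot b}=\sum_\omega\sum_{l\in\mathbb Z^{10}}c_\omega\,\hat\chi(\omega+\theta+2\pi l)\,e^{\mathrm i(\omega+\theta+2\pi l)\cdot v}.$$
A ball of radius $\eta\le1$ has at most one translate by $2\pi\mathbb Z^{10}$ that meets the unit ball. So $\phi_\theta$ is $(J,\eta)$-sparse, and $\phi_\theta(L\,\cdot)$ is $(J,\sqrt\eta)$-sparse.

**(c)** By (a), $\int\tilde F(v)\langle v\rangle^{-15}dv\le C$. Choose $\tau$ with $\tau C\le1/(2C_0)$, and let $\eta_0$ be given by Lemma C.2. If $\sqrt\eta\le\eta_0$, we may apply that lemma to every $\phi_\theta(L\,\cdot)$, integrate over $\theta$, and sum over the terms of $F$. Together with (9), this gives
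$$\frac1{C_0}-\frac CL\le\tilde F(v_0)\le\frac1{\eta_0}\int\tilde F\,d\mu+\frac1{2C_0}\le\frac{C}{\eta_0L}+\frac1{2C_0}.$$
This is false once $L=\eta^{-1/2}$ is sufficiently large in terms of $J$ and $C_0$. □
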